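# A structured trust region algorithm that gains one order of convergence for smooth convex elements of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region bounds the step separately in the range space of each element of a partially separable function. It was introduced in the hope of faster convergence. We show that for smooth convex elements of fixed dimension it improves the order of the best attainable worst-case rate.

We give an algorithm that minimizes a sum of such elements over the intersection of a convex set with a structured trust region of given radii $\Delta_i$. Each iteration solves one convex quadratic subproblem over this set. It also evaluates each element a logarithmic number of times, at points chosen separately for each element. If the element gradients have known Lipschitz constants $L_i$, the error after $k$ iterations is $\tilde O(\sum_i L_i\Delta_i^2/k^3)$. If the element Hessians are bounded and have known Lipschitz constants $L_i$, it is $\tilde O(\sum_i L_i\Delta_i^3/k^4)$. The hidden factors are polynomial in the element dimension and independent of the numbers of variables and elements. The corresponding optimal exponents for unstructured problems are $2$ and $7/2$.

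No algorithm, deterministic or randomized, has exponents larger than $3$ and $4$ that hold for all fixed element dimensions and all convex feasible sets. If the elemental bounds are merged into a single bound, the same construction limits the exponents to $2$ and $3$.

**Key words.** trust region algorithm, partial separability, convex constraints, worst-case complexity, acceleration, large-scale programming

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

We consider the convex-constrained problem

$$(P)\qquad \min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^p f_i(U_ix),$$

where $X\subseteq\Re^n$ is closed and convex and each $U_i$ is a $d\times n$ matrix. Such an $f$ is **partially separable**, and the $f_i:\Re^d\to\Re$ are its **element functions**. We think of $d$ as small and of $n$ and $p$ as arbitrarily large.

Griewank and Toint [9] proposed keeping a separate quadratic model for each element. Conn, Gould, Sartenaer and Toint [5] also gave each element its own trust region radius. Shahabuddin [20] simplified their radius updates and proved first and second order convergence under a shorter-step condition. The motivation for these methods is speed, but the theory in [5] and [20] shows only that convergence survives the structuring. Does the structure give a better rate?

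We answer this for smooth convex elements. Suppose the $q$th derivative of $f_i$ is $L_i$-Lipschitz, where $q$ is 1 or 2, and the search is confined by $\|U_i(x-x_0)\|\le\Delta_i$. The natural scale of the problem is

$$V:=\sum_{i=1}^p L_i\Delta_i^{q+1}.$$

For fixed $d$, and bounded Hessians when $q=2$, we obtain an error of $\tilde O(V/k^{q+2})$ after $k$ iterations. Here $\tilde O$ hides logarithmic factors. We also prove two lower bounds, for every $\delta>0$ and a sufficiently large fixed $d$. First, no method guarantees an error of smaller order than $V/k^{q+2+\delta}$. Second, suppose we know only the single bound $\sum_iL_i\|U_i(x-x_0)\|^{q+1}\le V$. Then no method guarantees an error of smaller order than $V/k^{q+1+\delta}$. So small elements alone do not give the extra order. The separate radii are needed as well.

For $q=1$, the accelerated gradient method [16] gives $O(V/k^2)$. The exponent 2 is optimal for unstructured problems of high dimension [15], even with many parallel evaluations [6]. The quasi-Newton method of [12] improves on it only after about $n$ iterations. For $q=2$ and a Euclidean radius, the exponent 3 of [17] was raised to $7/2$ in [13], which is optimal without structure [1]. The bounds of [3] for nonconvex partially separable problems have the same order as the unstructured ones.

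Other methods use the structure to converge linearly, at a speed that depends on $p$. Interior point methods [18] take about $\sqrt{pd}$ iterations per digit. Dong et al. [7] need only $\tilde O(pd)$ element evaluations in total, fewer than we do, but they choose them one after another. We count iterations in which all the elements are evaluated together, and our count does not grow with $p$. For univariate elements and linear constraints there are special polynomial methods [4], [11]. For general fixed $d$ we know of no earlier rate, uniform in $n$ and $p$, that beats the unstructured exponents.

Several ingredients are borrowed. Our inner loop is the alternating direction method of multipliers [8], analyzed through averages as in [10]. Choosing a smoothing ellipsoid by rewarding its log-determinant is familiar from variational inference [2]. Rescaling a first order method by a barrier geometry appears in [21]. The lower bound reveals hidden information one round at a time, as in [14], and uses a labeling in the spirit of tree codes [19].

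Section 2 contains the assumptions and the algorithm. Section 3 gives the two conditions on the step, and Section 4 analyzes the update of the elemental matrices. Sections 5 and 6 prove the rates for Lipschitz gradients and Lipschitz Hessians. Section 7 proves the lower bounds.

## 2. The Centered Algorithm.

Norms are Euclidean, and $\|\xi\|_A^2:=\xi^TA\xi$. We are given $x_0\in X$ and radii $\Delta_i>0$. The feasible part of the structured trust region is

$$X_\Delta:=\{x\in X:\ \|U_i(x-x_0)\|\le\Delta_i,\ i=1,\dots,p\}.$$

**Assumption 2.1.** *The set $X_\Delta$ is bounded.*

**Assumption 2.2.** *Each $f_i$ is convex on $\Re^d$. For known constants $L_i>0$ and $\chi\ge1$, one of the following holds.*

- *Case $q=1$: each $\nabla f_i$ is $L_i$-Lipschitz, and $\chi=1$.*
- *Case $q=2$: each $\nabla^2f_i$ is $L_i$-Lipschitz, and $\|\nabla^2f_i\|\le\chi L_i\Delta_i$ everywhere.*

Let $f_*$ be the minimum of $f$ over $X_\Delta$. It is the optimal value of (P) whenever the region contains a solution. In contrast to [5] and [20], our region stays fixed and only the models change.

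**Definition 2.3.** *A **round** is one evaluation of every element and its derivatives. Different elements may be evaluated at different points of $\Re^d$.*

**An example.** Let $f(x)=\sum_i f_i(x_i,x_{i+1})$ on the unit cube, with $q=1$ and $L_i=1$. Then $V=2p$ for $\Delta_i=\sqrt2$. The accelerated gradient method guarantees an error of $O(1/k^2)$ per element, and we will guarantee $\tilde O(1/k^3)$. Elements of the same parity share no variables. So a round can be carried out by evaluating all the elements at two points of $\Re^n$.

**Scaling.** Define

$$w_i:=\frac{L_i\Delta_i^{q+1}}{V},\qquad u_i(x):=\frac{U_i(x-x_0)}{\Delta_i},\qquad \phi_i(u):=\frac{f_i(U_ix_0+\Delta_iu)}{L_i\Delta_i^{q+1}}.$$

Then $f(x)/V=\sum_iw_i\phi_i(u_i(x))$, $\sum_iw_i=1$, and $\|u_i(x)\|\le1$ on $X_\Delta$. Each $\nabla\phi_i$ is $\chi$-Lipschitz, and each $\nabla^2\phi_i$ is 1-Lipschitz when $q=2$. Let $\mathcal B:=\{u\in\Re^d:\|u\|\le2\}$. We drop the index $i$ in statements about a single element.

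Given an accuracy $\epsilon\in(0,1/2]$, set

$$\mu:=\frac{\epsilon}{28d},\qquad K:=250\sqrt d\,\log_2\frac\chi\mu,\qquad J:=\Big\lceil\log_2\frac{6\chi}\epsilon\Big\rceil.$$

Let $T$ be the least integer with $T\ge K$ and $\mu T^{q+2}\ge48000\,dK^q$, and put $\rho:=K/T$. Then

$$\log_2(\chi/\mu)\ge5,\qquad K\ge1000,\qquad \rho\le1,\qquad 48000\,d\rho^q\le\mu T^2. \tag{2.1}$$

We have not tried to make the constants small.

**Shapes and elemental matrices.** Each element carries a symmetric positive definite matrix $\Lambda$, called its *shape*. With $e_1,\dots,e_d$ the coordinate vectors, let

$$\Phi(y,\Lambda):=\frac1{2d}\sum_{j=1}^d\big[\phi(y+\Lambda e_j)+\phi(y-\Lambda e_j)\big].$$

This function is jointly convex, and $\Phi(y,\Lambda)\ge\Phi(y,0)=\phi(y)$.

Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $\Lambda$ with eigenvalues below $4d\rho$. At a point $\bar u$ define

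$$Q:=\frac{\mu}{60}\Lambda^{-1}\quad(q=1),\qquad Q:=\frac\mu{60}\Lambda^{-1}+\frac{200}{T^2}\,\Pi\,\nabla^2\phi(\bar u)\,\Pi\quad(q=2). \tag{2.2}$$

In iteration $t$ the model of an element has a base point $y_{t-1}$, a slope $v_{t-1}$ and a positive definite matrix $B_t$. The subproblem is

$$(SP)\qquad\min_{x\in X_\Delta}\ \sum_{i=1}^pw_i\Big[v_{i,t-1}^Tu_i(x)+\tfrac12\|u_i(x)-y_{i,t-1}\|^2_{B_{i,t}}\Big].$$

This is the structured trust region subproblem of [5] and [20], with a convex quadratic objective.

**2.4. The centered algorithm.** *Let $\bar x$ minimize $\nabla f(x_0)^Tx$ over $X_\Delta$, and let every shape be $I/d$. Perform the following stage $J$ times, and return $\bar x$.*

1. *For each element set $\bar u=u(\bar x)$ and $g=\nabla\phi(\bar u)$. Compute $Q$ from (2.2), and fix an orthonormal basis of eigenvectors of $Q$. Set $y_0=\bar u$, $v_0=g$ and $B_1=TQ$.*
2. *For $t=1,\dots,T$ do the following.*
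   - *(a) Solve (SP) approximately, to get $x_t\in X_\Delta$ satisfying (3.1). Put $u_t=u(x_t)$ for each element.*
   - *(b) For each element find a triple $(y_t,v_t,\Lambda_t)$ that is centered in the sense of Definition 3.1 and satisfies*
     $$v_t=v_{t-1}+B_t(u_t-y_t). \tag{2.3}$$
   - *(c) Write $B_t=\mathrm{diag}(b_{t,j})$ in the fixed basis. Set $b_{t+1,j}=2b_{t,j}$ if the $j$th coordinate of $v_t-g$ exceeds $8b_{t,j}$ in absolute value. Otherwise set $b_{t+1,j}=b_{t,j}$.*
3. *Replace $\bar x$ and each shape $\Lambda$ by*
   $$\bar x^+=\frac16\bar x+\frac5{6T}\sum_{t=1}^Tx_t,\qquad \Lambda^+=\frac5{6T}\sum_{t=1}^T\Lambda_t.$$

## 3. The Conditions on the Step.

Let $z_t:=v_{t-1}+B_t(u_t-y_{t-1})$ be the gradient of an elemental model at the new point. The first condition is

$$\sum_iw_i\,z_{i,t}^T\big(u_i(x)-u_{i,t}\big)\ge-d\mu\qquad\text{for all }x\in X_\Delta. \tag{3.1}$$

An exact minimizer of (SP) satisfies it, even with zero on the right. The second condition concerns one element at a time.

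**Definition 3.1.** *Let $\mathcal C$ be the set of pairs $(y,\Lambda)$ with $y\in\mathcal B$, $\Lambda\succeq\frac{\mu}{4\chi}I$ and $\operatorname{tr}\Lambda\le1$. A triple $(y,v,\Lambda)$ is **centered** if $(y,\Lambda)\in\mathcal C$ and*

$$\phi(u)\ge\Phi(y,\Lambda)+v^T(u-y)+\frac\mu4\|u-y\|^2_{\Lambda^{-1}}-7d\mu\qquad\text{for all }u\in\mathcal B. \tag{3.2}$$

**Motivation for centering.** The following picture, for $q=1$, is not used in the proofs. In $T$ iterations an accelerated method pays about $1/T^2$ for every element that crosses its region, because the element may have unit curvature along the way. Condition (3.2) separates two kinds of direction. Along the long axes of $\Lambda$ the element is almost affine over a distance $1/T$, so this payment can be avoided. Along the short axes, a unit move raises the element by at least about $\mu T$ above a supporting plane. When the total gap is about $\mu$, only a fraction $1/T$ of the elements can make such a move. The total payment is then about $1/T^3$.

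We now show that step 2(b) can always be carried out.

**Lemma 3.2.** *Let $\|u'\|\le1$, $\mu I\preceq B\preceq\Gamma I$ and $\|v'-\nabla\phi(0)\|\le\Gamma$, where $\Gamma\ge1$. A centered triple with $v=v'+B(u'-y)$ can be found with $O(d^3\log(d\chi\Gamma/\mu))$ evaluations of $\phi$ and $\nabla\phi$.*

*Proof.* Consider

$$\Psi(y,\Lambda):=\Phi(y,\Lambda)+\mu(d\operatorname{tr}\Lambda-\log\det\Lambda)-v'^Ty+\tfrac12\|y-u'\|_B^2$$

for $y\in\mathcal B$ and $\Lambda\succ0$. It is convex and has compact sublevel sets. Let $(y,\Lambda)$ be its minimizer, and put $v=v'+B(u'-y)$. Let $l_j^\pm$ be the tangent plane of $\phi$ at $y\pm\Lambda e_j$, with slope $g_j^\pm$. Let $\bar g$ be the mean of these $2d$ slopes.

Optimality in $y$ gives $\bar g^T(u-y)\ge v^T(u-y)$ for $u\in\mathcal B$. Optimality in $\Lambda$ gives, for every symmetric $E$,

$$\frac1{2d}\sum_j(g_j^+-g_j^-)^TEe_j=\mu\operatorname{tr}\big((\Lambda^{-1}-dI)E\big). \tag{3.3}$$

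Take $E=\Lambda$. The left side is nonnegative by convexity and the right side is $d\mu(1-\operatorname{tr}\Lambda)$, so $\operatorname{tr}\Lambda\le1$. The left side also equals the mean of the nonnegative numbers $\Phi(y,\Lambda)-l_j^\pm(y)$. This mean is therefore at most $d\mu$.

Fix $u\in\mathcal B$ and put $\xi=u-y$, so that $\|\xi\|\le4$. Average the inequalities $\phi(u)\ge l_j^\pm(y)+\xi^Tg_j^\pm$ with the weights $(1\pm\xi_j/4)/(2d)$. These weights are nonnegative, sum to one, and are at most twice the uniform weights. Hence

$$\phi(u)\ge\Phi(y,\Lambda)-2d\mu+\bar g^T\xi+\frac1{8d}\sum_j\xi_j(g_j^+-g_j^-)^T\xi.$$

By (3.3) with $E=\xi\xi^T$, the last term equals $\frac\mu4\|\xi\|_{\Lambda^{-1}}^2-\frac{d\mu}4\|\xi\|^2$. This proves (3.2) with $6d\mu$ in place of $7d\mu$. For a unit vector $\xi$, the same identity and $\|g_j^+-g_j^-\|\le2\chi$ give $\mu\|\xi\|^2_{\Lambda^{-1}}\le d\mu+\chi\le2\chi$. So $(y,\Lambda)\in\mathcal C$.

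It remains to approximate this minimizer. Subtracting the tangent plane at 0 from $\phi$, and its slope from $v'$ and $v$, changes nothing above. After this subtraction, $\Psi$ and the right side of (3.2) are Lipschitz functions of $(y,\Lambda)$ on $\mathcal C$. Their Lipschitz constants are bounded by a polynomial $P$ in $d$, $\chi/\mu$ and $\Gamma$. Also $\Psi$ is $\mu$-strongly convex on $\mathcal C$, since $B\succeq\mu I$ and $\Lambda\preceq I$. A point of $\mathcal C$ whose value is within $\mu^3/(2P^2)$ of the minimum is thus within $\mu/P$ of the minimizer, and so it satisfies (3.2).

On a convex body in $\Re^D$, the center-of-gravity method reduces the error to a fraction $\eta$ of the variation of a convex function in $O(D\log(1/\eta))$ evaluations [15]. Here $D=d(d+3)/2$, and one evaluation of $\Psi$ takes $2d$ evaluations of $\phi$. □

## 4. The Update Mechanism.

The points $y_t$ need not come from a feasible $x$. What matters is the accumulated discrepancy

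$$r:=\sum_{t=1}^T(u_t-y_t).$$

Step 2(c) stiffens a model along any axis where this discrepancy builds up. We show that it keeps $r$ logarithmically bounded, and that the stiffening does not weaken the estimate we need.

At the start of any stage, $\frac{\mu}{5\chi}I\preceq\Lambda\preceq I$. Hence

$$\frac\mu{60}I\preceq Q\preceq\chi I. \tag{4.1}$$

For $u\in\mathcal B$ define

$$A_t(u):=(v_t-g)^T(u_t-y_t)+(z_t-v_t)^T(u_t-u).$$

**Lemma 4.1.** *In every stage, each element satisfies:*

- *(a) $\frac1T\sum_tA_t(u)\ge\frac1{40}\|r\|_Q^2-\frac12\|u-\bar u\|_Q^2$ for all $u\in\mathcal B$;*
- *(b) $\|r\|\le K/5$;*
- *(c) $\mu I\preceq B_t\preceq2\chi TI$ and $\|v_t-g\|\le22\sqrt d\,\chi T$ for $t=1,\dots,T$.*

*Proof.* Consider one coordinate in the fixed basis and drop its index. Write $a_t$ for that coordinate of $v_t-g$, so $a_0=0$. Since $\|u_t-y_t\|\le3$, (2.3) gives $|a_t-a_{t-1}|\le3b_t$. By induction, step 2(c) ensures $|a_{t-1}|\le8b_t$ and $|a_t|\le11b_t$.

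Let $\mathcal D$ be the set of $t<T$ at which $b_t$ is doubled, and let $N=|\mathcal D|$. Then $b_T=2^Nb_1$ and $\sum_{t\in\mathcal D}b_t=b_T-b_1$. Summation by parts gives

$$|r|=\Big|\frac{a_T}{b_T}+\sum_{t\in\mathcal D}\frac{a_t}{2b_t}\Big|\le11+\tfrac{11}2N, \tag{4.2}$$

$$\sum_t\frac{a_t^2-a_{t-1}^2}{2b_t}=\frac{a_T^2}{2b_T}+\sum_{t\in\mathcal D}\frac{a_t^2}{4b_t}\ge\frac{a_T^2}{2b_T}+16(b_T-b_1). \tag{4.3}$$

(a) We have $u_t-y_t=(a_t-a_{t-1})/b_t$ and $z_t-v_t=b_t(y_t-y_{t-1})$. So this coordinate contributes to $A_t(u)$ the amount

$$\frac{a_t^2-a_{t-1}^2}{2b_t}+\frac{b_t}2\big[(y_t-u)^2-(y_{t-1}-u)^2\big]+\frac{\big(a_t-a_{t-1}+b_t(y_t-y_{t-1})\big)^2}{2b_t}.$$

The last term is nonnegative. Since $|y_t-u|\le4$, the middle terms sum to at least $-\frac{b_1}2(u-\bar u)^2-8(b_T-b_1)$. By (4.3), the total contribution is at least

$$\frac{a_T^2}{2b_T}+8(2^N-1)b_1-\frac{b_1}2(u-\bar u)^2.$$

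If $N=0$, the first term equals $b_1r^2/2$. If $N\ge1$, the second term is at least $b_1r^2/40$, by (4.2) and the inequality $(11+\frac{11}2N)^2\le320(2^N-1)$. Summing over the coordinates and using $B_1=TQ$ proves (a).

(b), (c) Apply (3.2) at $u=u_t$, and use $\Phi(y_t,\Lambda_t)\ge\phi(y_t)\ge\phi(\bar u)+g^T(y_t-\bar u)$. In vector form this gives

$$(v_t-g)^T(u_t-y_t)\le\phi(u_t)-\phi(\bar u)-g^T(u_t-\bar u)+7d\mu\le3\chi.$$

Summed over $t$, the left side is at least the sum of the quantities (4.3) over all coordinates. These quantities are nonnegative, so $16(b_T-b_1)\le3\chi T$ in each coordinate. With (4.1) and $T\ge1000$, this proves (c). It also gives $2^N\le16\chi/\mu$. By (4.2) and (2.1), each coordinate of $r$ is at most $14\log_2(\chi/\mu)$ in absolute value, and (b) follows. □

## 5. Convergence Analysis for Lipschitz Gradients.

We measure progress by affine lower bounds on the elements. The algorithm never computes them.

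**Definition 5.1.** *A **certificate** for the point $\bar x$ and the shapes $\Lambda_i$ is a family of affine functions $\ell_i$, each satisfying*

$$\mu\|u-u'\|^2_{\Lambda^{-1}}\le12\big[(\phi-\ell)(u)+(\phi-\ell)(u')\big]\qquad\text{for all }u,u'\in\mathcal B. \tag{5.1}$$

*Its **gap** is*

$$G:=\sum_iw_i\Phi_i(\bar u_i,\Lambda_i)-\min_{x\in X_\Delta}\sum_iw_i\ell_i(u_i(x)).$$

Taking $u=u'$ shows that $\ell\le\phi$ on $\mathcal B$. Put $\gamma:=\Phi(\bar u,\Lambda)-\ell(\bar u)$. Then

$$f(\bar x)-f_*\le VG,\qquad \sum_iw_i\gamma_i\le G. \tag{5.2}$$

We use two convex functions of the displacement $s$ from $\bar u$:

$$\alpha(s):=(\phi-\ell)(\bar u+s),\qquad \beta(s):=\phi(\bar u+s)-\phi(\bar u)-g^Ts.$$

Note that $0\le\alpha(0)\le\gamma$ and $\beta\ge0$. The next lemma places $Q$ between them. The quadratic underestimates the element over the whole region, and a large multiple of it overestimates the element near $\bar u$.

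**Lemma 5.2.** *Let $q=1$, and suppose a certificate exists at the start of a stage. Then each element satisfies*

$$\tfrac12\|\xi\|_Q^2\le\tfrac15\big(\alpha(\xi)+\gamma\big)\qquad\text{if }\bar u+\xi\in\mathcal B, \tag{5.3}$$

$$\beta(s)\le\gamma+\frac{T^2}{200}\|s\|_Q^2\qquad\text{if }\|s\|\le\rho. \tag{5.4}$$

*Proof.* We first record three inequalities that hold for both values of $q$. By (5.1) with $u'=\bar u$,

$$\mu\|\xi\|^2_{\Lambda^{-1}}\le12\big(\alpha(\xi)+\gamma\big)\qquad\text{if }\bar u+\xi\in\mathcal B. \tag{5.5}$$

By the definition of $\Pi$,

$$\|\Pi s\|^2\le4d\rho\,\|s\|^2_{\Lambda^{-1}}\qquad\text{for all }s. \tag{5.6}$$

If $\|s\|\le2\rho$, then $(I-\Pi)s=\Lambda\eta$ with $\|\eta\|\le1/(2d)$. This vector is a convex combination of $0$ and the points $\pm\Lambda e_j$, in which each of the latter has weight at most $1/(2d)$. The mean of $\beta$ over these $2d$ points is $\Phi(\bar u,\Lambda)-\phi(\bar u)=\gamma-\alpha(0)$. Hence

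$$\beta\big((I-\Pi)s\big)\le\gamma-\alpha(0)\qquad\text{if }\|s\|\le2\rho. \tag{5.7}$$

Now let $q=1$. Then (5.3) is (5.5). For $\|s\|\le\rho$, convexity and the Lipschitz gradient give

$$\beta(s)\le\tfrac12\beta\big(2(I-\Pi)s\big)+\tfrac12\beta(2\Pi s)\le\gamma+\|\Pi s\|^2\le\gamma+4d\rho\|s\|^2_{\Lambda^{-1}}.$$

By (2.1), $4d\rho\le\mu T^2/12000$, and this proves (5.4). □

**Lemma 5.3.** *Let $q$ be 1 or 2. Suppose that a stage starts with a certificate of gap $G$, and that (5.3) and (5.4) hold for every element. Then the stage ends with a certificate of gap $G^+\le G/2+7d\mu$.*

*Proof.* Let $\hat y$, $\hat\Lambda$ and $\hat\Phi$ be the averages over the stage of $y_t$, $\Lambda_t$ and $\Phi(y_t,\Lambda_t)$. Define

$$\sigma(u):=\frac1T\sum_tz_t^T(u-u_t),\qquad c:=\hat\Phi+\frac{g^Tr}T+\frac{\|r\|_Q^2}{40}-7d\mu.$$

We first build the new certificate. Observe that

$$v_t^T(u-y_t)=z_t^T(u-u_t)+g^T(u_t-y_t)+A_t(u).$$

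Average (3.2) over $t$. Use this identity, Lemma 4.1(a), and the joint convexity of $\xi^T\Lambda^{-1}\xi$ in $(\xi,\Lambda)$. For $u\in\mathcal B$ we get

$$\phi(u)\ge c+\sigma(u)-\tfrac12\|u-\bar u\|_Q^2+\frac\mu4\|u-\hat y\|^2_{\hat\Lambda^{-1}}.$$

By (5.3), $\frac12\|u-\bar u\|_Q^2\le\frac15(\phi(u)-\ell(u)+\gamma)$. So the affine function

$$\ell^+:=\tfrac56(c+\sigma)+\tfrac16(\ell-\gamma) \tag{5.8}$$

satisfies

$$\phi(u)-\ell^+(u)\ge\frac{5\mu}{24}\|u-\hat y\|^2_{\hat\Lambda^{-1}}\ge\frac\mu6\|u-\hat y\|^2_{(\Lambda^+)^{-1}},$$

since $\Lambda^+=\frac56\hat\Lambda$. The triangle inequality now gives (5.1) for $\ell^+$ and $\Lambda^+$.

Next we bound the value at the new point. Put $s=5r/T$, so that $\|s\|\le\rho$ by Lemma 4.1(b). The average of the $u_t$ is $\hat y+r/T$, and hence

$$\bar u^+=\tfrac56\hat y+\tfrac16(\bar u+s).$$

By (5.4), $\phi(\bar u+s)\le\phi(\bar u)+5g^Tr/T+\gamma+\|r\|_Q^2/8$. The joint convexity of $\Phi$ then gives

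$$\Phi(\bar u^+,\Lambda^+)\le\tfrac56\hat\Phi+\tfrac16\phi(\bar u+s)\le\tfrac56(c+7d\mu)+\tfrac16\big(\phi(\bar u)+\gamma\big). \tag{5.9}$$

Finally, (3.1) gives $\sum_iw_i\sigma_i(u_i(x))\ge-d\mu$ on $X_\Delta$. Sum (5.8) and (5.9) with the weights $w_i$ and subtract. The constants $c_i$ cancel. Using $\phi\le\Phi$ and (5.2),

$$G^+\le\tfrac56\cdot8d\mu+\tfrac16G+\tfrac13\sum_iw_i\gamma_i\le\tfrac12G+7d\mu.\qquad\square$$

**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold with $q=1$, and let $0<\epsilon\le1/2$. Algorithm 2.4 returns $\bar x\in X_\Delta$ with*

$$f(\bar x)-f_*\le\epsilon\sum_iL_i\Delta_i^2.$$

*It uses $O\big(d\,\epsilon^{-1/3}\log^2(d/\epsilon)\big)$ subproblems and $O\big(d^4\epsilon^{-1/3}\log^3(d/\epsilon)\big)$ rounds of function and gradient evaluations. The implied constants are absolute.*

*Proof.* Initially take $\ell(u)=\phi(0)+\nabla\phi(0)^Tu-d\mu$. With $\Lambda=I/d$, the left side of (5.1) is at most $16d\mu$ and the right side is at least $24d\mu$. So these functions form a certificate. The initial $\bar x$ minimizes $\sum_iw_i\ell_i(u_i(x))$ over $X_\Delta$. The points $\bar u\pm\Lambda e_j$ lie in $\mathcal B$, where $\phi-\ell\le2\chi+d\mu$. Hence the initial gap is at most $3\chi$.

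By Lemmas 5.2 and 5.3, the gap after $J$ stages is at most $3\chi2^{-J}+14d\mu\le\epsilon$. The error bound follows from (5.2).

There are $1+JT$ subproblems, and

$$J=O\big(\log(d\chi/\epsilon)\big),\qquad T=O\big(d\,\epsilon^{-1/(q+2)}\log(d\chi/\epsilon)\big).$$

Step 2(b) treats the elements independently. By Lemmas 3.2 and 4.1(c), it takes $O(d^3\log(d\chi/\epsilon))$ rounds. □

## 6. Convergence Analysis for Lipschitz Hessians.

Only Lemma 5.2 has to be replaced. The difficulty is (5.3), since curvature present at $\bar u$ need not persist across the region. This is why (2.2) keeps the Hessian only along the short axes of the shape.

**Lemma 6.1.** *Lemma 5.2 also holds for $q=2$.*

*Proof.* Write $H=\nabla^2\phi(\bar u)$, so that $\beta(s)\le\frac12\|s\|_H^2+\frac16\|s\|^3$. For $\|s\|\le\rho$, split $s$ as before. By (5.6) and (5.7),

$$\beta(s)\le\gamma+\tfrac12\beta(2\Pi s)\le\gamma+\|\Pi s\|_H^2+4d\rho^2\|s\|^2_{\Lambda^{-1}}.$$

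By (2.1), $4d\rho^2\le\mu T^2/12000$. This proves (5.4).

For (5.3), let $\bar u+\xi\in\mathcal B$, so that $\|\xi\|\le3$. Put $s=\rho\xi/3$, $s_1=\Pi s$ and $s_2=s-s_1$. These vectors have norm at most $\rho\le1$, and $\alpha\ge0$ on the unit ball. By (5.7),

$$\alpha(-s_2)\le\alpha(s_2)+\alpha(-s_2)=2\alpha(0)+\beta(s_2)+\beta(-s_2)\le2\gamma.$$

By convexity $\alpha(s)\le\gamma+\alpha(\xi)$. The point $s_1/2$ is the midpoint of $s$ and $-s_2$, so

$$\alpha(s_1/2)\le\tfrac32\gamma+\tfrac12\alpha(\xi).$$

The Hessian of $\alpha$ is 1-Lipschitz and equals $H$ at the origin. For any vector $e$, therefore,

$$\alpha(0)-2\alpha(e)+\alpha(2e)=\int_0^1\!\!\int_0^1e^T\nabla^2\alpha\big((\tau+\tau')e\big)e\,d\tau\,d\tau'\ge\|e\|_H^2-\|e\|^3.$$

Take $e=s_1/4$ and use $\alpha(e)\ge0$. This gives

$$\|s_1\|_H^2\le40\big(\alpha(\xi)+\gamma\big)+\frac\rho4\|s_1\|^2.$$

Divide by $\rho^2/9$, apply (5.6), and multiply by $200/T^2$:

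$$\frac{200}{T^2}\|\Pi\xi\|_H^2\le\frac{72000}{K^2}\big(\alpha(\xi)+\gamma\big)+\frac{200\,d\rho^2}{T^2}\|\xi\|^2_{\Lambda^{-1}}.$$

By (2.1), the two coefficients on the right are at most $0.072$ and $\mu/240$. By (5.5), the right side is then at most $\frac15(\alpha(\xi)+\gamma)$. The other part of $\|\xi\|_Q^2$, namely $\frac\mu{60}\|\xi\|^2_{\Lambda^{-1}}$, has the same bound by (5.5). Adding the two proves (5.3). □

**Theorem 6.2.** *Let Assumptions 2.1 and 2.2 hold with $q=2$, and let $0<\epsilon\le1/2$. Algorithm 2.4 returns $\bar x\in X_\Delta$ with*

$$f(\bar x)-f_*\le\epsilon\sum_iL_i\Delta_i^3.$$

*It uses $O\big(d\,\epsilon^{-1/4}\log^2(d\chi/\epsilon)\big)$ subproblems and $O\big(d^4\epsilon^{-1/4}\log^3(d\chi/\epsilon)\big)$ rounds, with absolute implied constants. Hessians are needed in only $J$ of the rounds.*

*Proof.* Repeat the proof of Theorem 5.4, with Lemma 6.1 in place of Lemma 5.2. □

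## 7. Lower Bounds.

An algorithm now knows $X$, $x_0$, $U_i$, $\Delta_i$ and $L_i$. It may randomize and compute without limit, and each round gives it derivatives of all orders. The auxiliary notation of Sections 2–6 is no longer used.

The feasible set will be the convex hull of points that encode sequences of symbols. The minimizer encodes a hidden sequence, which can be learned only one symbol per round. The main work is to show that mixing wrong sequences does not give a good objective value.

**Paths and their elements.** Fix an integer $h\ge1$ and put

$$H=h+4,\qquad D=3H+1,\qquad R=(h+1)D,\qquad d=4H+6.$$

Let $b$ be a prime that is sufficiently large in terms of $h$. Let $\mathbb F=\{0,\dots,b-1\}$ be the field with $b$ elements, and put $N=b^h$.

A *symbol* is a polynomial over $\mathbb F$ of degree less than $D$. Its *key* is the vector of its coefficients of degrees $H,\dots,3H$, so there are $b^{2H+1}$ keys. A *path* is a sequence $\omega=(c_1,\dots,c_N)$ of symbols. We set $c_0=0$.

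Write each *time* $t\in\{0,\dots,N-1\}$ with $h$ digits in base $b$, most significant first. For $l=0,\dots,h$, let $t_l$ be $t$ with all but its first $l$ digits set to zero. The *state* of a path at time $t$ is $(c_{t_0},\dots,c_{t_h})$. Define

$$P_{t,m}(Z):=\sum_{l=0}^{\min(m,h)}Z^{lD}c_{t_l}(Z),\qquad m=0,\dots,H-1.$$

This polynomial has degree less than $R$, and it determines the symbols that appear in it.

For $e\in\mathbb F^H$, let $t=t(e)$ be the time with digits $e_1,\dots,e_h$, and set

$$a_\omega(e):=\big(P_{t,0}(e_1),\dots,P_{t,H-1}(e_H)\big)\in\mathbb F^H.$$

For a fixed path, $P_{t,m}$ depends only on $e_1,\dots,e_m$.

The elements are indexed by the pairs $(e,a)\in\mathbb F^H\times\mathbb F^H$, so $p=b^{2H}$. The path $\omega$ *uses* the $b^H$ elements $(e,a_\omega(e))$. It uses such an element with the key of $c_{t(e)}$. It *raises* the element if $c_{t(e)+1}(e_{h+1})=e_{h+2}$.

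Compare two paths $\omega$ and $\omega^*$. A time is *common* if their states at that time agree. A common time $t$ is a *split* if $c_{t+1}\ne c^*_{t+1}$. An index $e$ is a *collision* if $t(e)$ is not common and $a_\omega(e)=a_{\omega^*}(e)$. At a common time both paths use the same elements with the same key.

**Lemma 7.1.** *Distinct paths have at least one split. The number of collisions is at most $hbR^H$ times the number of splits.*

*Proof.* The time just before the first differing symbol is a split. Time 0 is common. If $t<N-1$ is common and is not a split, then $t+1$ is common, because each $(t+1)_l$ is either $t_l$ or $t+1$. So every maximal run of times that are not common directly follows a split. It suffices to bound the collisions in one run.

Call the set of all times with $m$ prescribed leading digits a *window*. The times from the start of the run up to $N-1$ can be partitioned into at most $hb$ windows. Any of these windows that meets the run begins at a time $t$ in the run.

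For this first time, $t_l=t$ for all $l\ge m$. So the two paths already differ in $(c_{t_0},\dots,c_{t_m})$. These symbols are part of the state throughout the window. Hence the two paths have different polynomials $P_{t',m'}$ for every $t'$ in the window and every $m'\ge m$.

Now choose the digits $e_{m+1},\dots,e_H$ of a collision one after another. Each must be a root of a nonzero polynomial of degree less than $R$ that is fixed by the earlier digits. So the window contains at most $R^H$ collisions. □

**The feasible set and the element functions.** Choose unit vectors $\theta_\pi\in\Re^{d-1}$, one for each key $\pi$, at mutual distances at least $6/\sqrt b$. This is possible for large $b$. The sphere has dimension $4H+4$, so a maximal set with this separation has at least a constant times $b^{2H+2}$ points.

Each element has its own block of variables $(y,z)\in\Re^{d-1}\times\Re$, and $U_i$ selects that block. The point $x(\omega)$ has the following blocks:

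- $((1+1/b)\theta_\pi,\,1)$ if $\omega$ uses the element with key $\pi$ and raises it;
- $(\theta_\pi,\,1)$ if $\omega$ uses it with key $\pi$ and does not raise it;
- $(0,0)$ if $\omega$ does not use it.

Let $X$ be the convex hull of all the $x(\omega)$, and fix any $x_0\in X$. Blocks have norm at most 2, so $\Delta_i=4$ gives $X_\Delta=X$.

Put $\zeta=b^{-H}/2$, and define the convex 2-Lipschitz functions

$$\psi(y,z):=\max\{0,\ \|y\|-(1+1/b)z-\zeta\},\qquad \psi_\pi(y,z):=\max\{\psi(y,z),\ \theta_\pi^Ty-z-2\zeta\}.$$

Fix an even $C^\infty$ probability density on the unit ball, and rescale it to the ball of radius $\zeta/4$. Let $\tilde\psi$ and $\tilde\psi_\pi$ be the convolutions with this density. They are convex and infinitely differentiable. They satisfy Assumption 2.2 with $\chi=1$ and $L_i=C\zeta^{-q}$, where $C$ depends only on $d$.

Given a hidden path $\omega^*$, call an element *marked* if $\omega^*$ uses it and does not raise it. A marked element that $\omega^*$ uses with key $\pi$ gets the function $\tilde\psi_\pi$. Every other element gets $\tilde\psi$.

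**Lemma 7.2.** *We have $f_*=0$. If $x=\sum_\omega\lambda_\omega x(\omega)$ is a convex combination, then $f(x)\ge4(1-\lambda_{\omega^*})-1$.*

*Proof.* All elements are nonnegative. Before smoothing, each vanishes within distance $\zeta/4$ of its block of $x(\omega^*)$. So $f(x(\omega^*))=0$.

Let $W(x)$ be the sum of $\theta_\pi^Ty-z$ over the marked elements, each taken with its key under $\omega^*$. This is a linear function. The convolution preserves affine minorants, so

$$f\ge W-2\zeta b^H=W-1.$$

Clearly $W(x(\omega^*))=0$. It suffices to show that $W(x(\omega))\ge4$ for $\omega\ne\omega^*$.

At a common time, a marked element contributes $1/b$ if $\omega$ raises it, and 0 otherwise. At a split, the two next symbols differ at no fewer than $b-D$ values of $e_{h+1}$. So at least $(b-D)b^2$ elements are raised by $\omega$ and not by $\omega^*$, and the split contributes at least $b(b-D)$.

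At the other times, a marked element contributes at least $-3$ in a collision, and 0 otherwise. By Lemma 7.1, $W(x(\omega))$ is at least the number of splits times $b(b-D)-3hbR^H$. For large $b$ this is at least 4. □

**Lemma 7.3.** *For each point of $\Re^d$ there is at most one key $\pi$ such that $\tilde\psi_\pi$ and $\tilde\psi$ fail to agree on a neighborhood of that point.*

*Proof.* Let $Z_\pi$ be the set where $\psi_\pi>\psi$. On this set,

$$\theta_\pi^Ty>z,\qquad \theta_\pi^Ty>\|y\|-z/b+\zeta.$$

The second inequality forces $z>b\zeta$, and then the first gives $\|y\|>b\zeta$. Together they also give $(1+1/b)\theta_\pi^Ty>\|y\|$. So $y/\|y\|$ lies within $\sqrt{2/b}$ of $\theta_\pi$.

For different keys, the directions of $y$ therefore differ by at least $3/\sqrt b$. Hence the sets $Z_\pi$ are at mutual distances at least $3\zeta$, and a point is within $\zeta$ of at most one of them. For every other key the two convolutions agree near the point. □

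To treat a single trust region at the same time, define

$$V^\circ:=\max_{x\in X}\sum_iL_i\|U_i(x-x_0)\|^{q+1}.$$

For $q=1$ this is the squared radius of $X$ about $x_0$ in a Euclidean norm, and the accelerated gradient method has error $O(V^\circ/k^2)$.

**Theorem 7.4.** *Let $q\in\{1,2\}$ and $\delta>0$. There are an element dimension $d$ and a constant $c>0$ with the following property. For every $k\ge1$ there are data $X$, $x_0$, $U_i$, $\Delta_i$, $L_i$, with $X=X_\Delta$ a polytope, and a distribution of $C^\infty$ elements satisfying Assumption 2.2 with $\chi=1$. On this distribution, any algorithm that uses $k$ rounds and returns $x\in X$ has*

$$f(x)-f_*\ge c\,\max\Big\{\frac{V}{k^{q+2+\delta}},\ \frac{V^\circ}{k^{q+1+\delta}}\Big\}$$

*with probability at least $1/2$.*

*Proof.* Fix $h\ge16/\delta$. Let $b$ be the least sufficiently large prime with $N=b^h>k$. Implied constants below depend only on $h$. By Bertrand's postulate, $b^H=O(k^{1+4/h})$.

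There are $b^{2H}$ elements and $L_i=O(b^{qH})$, so $V=O(k^{q+2+\delta})$. The vector $x-x_0$ is a convex combination of differences of vertices, each with at most $2b^H$ nonzero blocks. By convexity, $V^\circ=O(b^{(q+1)H})=O(k^{q+1+\delta})$. It is therefore enough to show that after $N-1$ rounds, $f(x)\ge1$ with probability at least $1/2$.

Fix the random choices of the algorithm. Draw the symbols of $\omega^*$ independently and uniformly. Consider a simulated run in which round $j$ is answered as if only the marked elements of times $0,\dots,j-1$ were marked. These answers depend only on $c_1^*,\dots,c_j^*$. So the points evaluated in round $j$ depend only on $c_1^*,\dots,c_{j-1}^*$.

Fix a round $j$ and an index $e$ with $t=t(e)\ge j$. Condition on $c_1^*,\dots,c_{t-1}^*$. Then $a_{\omega^*}(e)$ depends only on the values of $c_t^*$ at $e_1,\dots,e_H$. The $H$ lowest coefficients of $c_t^*$ are uniform, so by interpolation these values are independent of its key.

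Thus, given the element $(e,a_{\omega^*}(e))$ and the point at which it is evaluated, its key is still uniform. By Lemma 7.3, the simulated answer for this element is wrong with probability at most $b^{-2H-1}$. All other simulated answers are correct. Summing over $j$ and $e$, the simulated and true runs coincide except with probability at most $Nb^H\cdot b^{-2H-1}\le1/b$.

The simulated output depends only on $c_1^*,\dots,c_{N-1}^*$. Fix a representation of it as a convex combination of the $x(\omega)$. At most one path has weight above $1/2$, and $c_N^*$ is uniform. So $\lambda_{\omega^*}\le1/2$ except with probability at most $b^{-D}$. Lemma 7.2 now gives $f(x)\ge1$ with probability at least $1-2/b\ge1/2$. □

## 8. Conclusions.

For smooth convex elements of fixed dimension, a structured trust region with given radii permits the rates $\tilde O(1/k^3)$ and $\tilde O(1/k^4)$, uniformly in the numbers of variables and elements. Quadratic elemental models suffice to attain them. No larger exponents hold for all element dimensions, and a single trust region loses one order.

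The upper bounds need convex elements that can be evaluated separately, and their constants are large. The lower bound uses a polytope with very many vertices, and it matches the upper bounds only as $d$ grows. We have not determined the exact exponent for each small $d$, or for simple feasible sets such as boxes.
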